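\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Symmetric Single Index Learning\\ from Nearly Linearly Many Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A symmetric single index model labels a set of $N$ points by applying a link function to a hidden linear combination of its first $d$ power sums. Zweig and Bruna proved that population gradient flow on a DeepSets network recovers this combination with probability about $1/3$ in time $O(2^{s^2}N^{7s})$. Here $s$ is the information exponent, and both $d$ and the degree of the link are at most $\sqrt N$. They left learning from samples open.

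In this work, we show that online SGD on the same network, with a loss built from the logarithm of the modulus of the label, recovers the hidden direction up to phase with high probability from $\tilde O(d/\epsilon)$ samples. The bound is optimal in $d$ up to logarithms and depends on $s$ only through logarithms. It holds for entire links of unbounded degree and for $d$ up to $N/\mathrm{polylog}\,N$. For the original loss, we prove that gradient flow succeeds from almost every initialization, we find its convergence time up to factors depending only on $s$, and we prove that its stochastic discretization succeeds as well.
\end{abstract}

\section{Introduction}

How many examples does a neural network need to find the one feature that determines its target? For a single index target $x\mapsto f(\ip{x}{\theta^*})$ with Gaussian inputs in dimension $d$, much of the answer is known. Online SGD on a correlation loss uses about $d^{s-1}$ samples, where $s\geq2$ is the information exponent of $f$~\cite{BGJ}. Procedures that transform the labels do better, and learn any fixed polynomial link from $\tilde O(d)$ samples~\cite{CM,DPLB,LOSW}.

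Less is known for networks whose inputs are sets. Zweig and Bruna~\cite{ZB} introduced a permutation invariant single index model and trained a DeepSets network~\cite{DeepSets} on it. Their main theorem says that gradient flow on the population loss, started at correlation $r_0$ with the hidden direction, reaches accuracy $\epsilon$ in time $O(2^{s^2}r_0^{-4s}+\log\frac1\epsilon)$. It requires a favorable initial phase, which occurs one time in three, and it restricts the degree of the link and the support of the hidden direction. It does not bound the number of samples. The authors name the success probability, these restrictions, and the passage to SGD as directions for further work.

In this work, we address all three. We first reduce their flow to two integrals. It converges from almost every initialization, and for $s\geq3$ the exact exponent of $1/r_0$ is $2(s-1)(s-2)/s$ rather than $4s$ (Theorem~\ref{thm:flow}). The same reduction handles online SGD on their loss (Theorem~\ref{thm:sgdL}). Our primary result, Theorem~\ref{thm:main}, then removes the information exponent from the power of $d$ by changing the loss. The logarithm of the modulus of an analytic function is subharmonic, so each zero of the link contributes a positive second order signal. A link of information exponent $s$ has $s$ zeros at the origin. This bounds the signal from below uniformly over all links, and leads to a nearly linear sample complexity with universal constants.

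\section{Setup}

\subsection{Notation}

We write $\ip{u}{u'}=\sum_k u_k\overline{u'_k}$, and $A^\dag$ for the conjugate transpose. We identify $\CC^d$ with the sequences supported on the first $d$ coordinates. The gradient in a complex variable is $\nabla=\nabla_{\Re w}+i\nabla_{\Im w}$. The letter $Z$ denotes a standard complex Gaussian, with density $e^{-|z|^2}/\pi$. Unless we say otherwise, $c$ and $C$ are positive universal constants that may change from line to line, and $\tilde O$ hides logarithmic factors.

\subsection{Inputs and Teacher Function}

The model is that of~\cite{ZB}, with a larger class of teachers. The input $x\in(S^1)^N$, $N\geq2$, follows the squared Vandermonde law $V$, which is the law of the eigenvalues of a Haar unitary matrix. Its normalized power sums are $p_k(x)=k^{-1/2}\sum_n x_n^k$, and $p=(p_1,p_2,\dots)$. The label is
\[
y=f(\ip{h^*}{p(x)})+\xi,
\]
where $\xi$ is independent of $x$ and $\varsigma^2=\EE|\xi|^2<\infty$. As in~\cite{ZB}, we take $\xi=0$, except in Theorem~\ref{thm:main}, which allows noise.

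\begin{assumption}\label{ass:teacher}
The hidden direction $h^*$ is a unit vector in $\CC^d$. The link is
\[
f(z)=\sum_{j\geq s}\frac{\alpha_j}{\sqrt{j!}}z^j,\qquad s\geq1,\quad \alpha_s\neq0,\quad \|f\|^2:=\sum_j|\alpha_j|^2<\infty .
\]
\end{assumption}

The integer $s$ is the \emph{information exponent}. We use two further parameters:
\[
\Lambda=\frac{\|f\|+\varsigma}{|\alpha_s|},\qquad
\gamma=\EE\min\Big(1,\ \frac1s\,\#\{|z|\leq1: f(z)+\xi=0\}\Big),
\]
where zeros are counted with multiplicity. Without noise, $\gamma=1$ for every link. By Rouch\'e's theorem, $\gamma>0$ whenever $0$ lies in the support of the noise.

\subsection{DeepSets Student Function}

Let $\sigma(z)=\sum_{k\geq1}c_kz^k$ be analytic near the closed unit disk, with all $c_k\neq0$. Let $a_1,\dots,a_M\in S^1$ be distinct frozen weights. The student of~\cite{ZB} is
\[
F_w(x)=g(\ip{w}{\Phi(x)}),\qquad \Phi_m(x)=\sum_{n=1}^N\sigma(a_mx_n),\qquad g(z)=\frac{\alpha_s}{|\alpha_s|\sqrt{s!}}z^s .
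\]
Expanding $\sigma$ gives $\ip{w}{\Phi(x)}=\ip{Aw}{p(x)}$, where $A_{km}=\sqrt k\,\overline{c_ka_m^k}$. This matrix is injective and has summable columns. Let $P_A$ be the projection onto its range and $A^+=(A^\dag A)^{-1}A^\dag$. The approximation errors for the given teacher and for the worst teacher are
\[
\delta=1-\|P_Ah^*\|^2,\qquad \bar\delta=\max_{h\in\CC^d,\ \|h\|=1}\big(1-\|P_Ah\|^2\big).
\]
The projection of $p(x)$ onto a subspace of the range with orthonormal basis $(e_i)$ means $\sum_i\ip{p(x)}{e_i}e_i$.

\begin{definition}
Write $\ip{Aw}{h^*}=re^{i\theta}$ and $v=\|Aw\|^2-r^2$. The weight $w$ is \emph{$\epsilon$-aligned} if $r\geq1-\epsilon$ and $v\leq\epsilon$. It is \emph{$\epsilon$-accurate} if also $\cos s\theta\geq1-\epsilon$.
\end{definition}

Accuracy is the notion of recovery used in~\cite{ZB}. Alignment is recovery up to a global phase, which is all that can be identified when $f$ is unknown.

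\subsection{Gaussian-like Behavior of the Power Sums}

Give the variable $p_k$ weight $k$, and let $G=(G_1,G_2,\dots)$ have independent standard complex Gaussian entries. The following facts are classical~\cite{DS,DE,Mac}. The first one underlies the Hermite-like identity of~\cite{ZB}.

\begin{proposition}\label{prop:moments}
Let $Q_1,Q_2$ be polynomials. If all monomials of $Q_1$ have weight at most $N$, then $\EE\, Q_1(p)\overline{Q_2(p)}=\EE\, Q_1(G)\overline{Q_2(G)}$. Moreover, for every summable $u$, every integer $k\geq1$ and every $t>0$,
\begin{equation}\label{eq:subg}
\EE|\ip{u}{p}|^{2k}\leq k!\,\|u\|^{2k},\qquad \mathbb P\big(|\ip{u}{p}|>t\|u\|\big)\leq2e^{-t^2/2}.
\end{equation}
\end{proposition}

Our loss is not a polynomial in $p$, so we also need a comparison that goes beyond moments.

\begin{proposition}\label{prop:char}
For $1\leq d\leq N$,
\[
\err:=\sup_{u\in\CC^d}\Big|\EE\, e^{2i\Re\ip{u}{p}}-e^{-\|u\|^2}\Big|\leq C\exp\Big(-c\,\frac{\sqrt{N/d}}{\log^{3/2}N}\Big).
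\]
\end{proposition}

\subsection{Choosing the Loss}

The loss of~\cite{ZB} is $L(w)=\EE L(w;x,y)$, where
\[
L(w;x,y)=-\Re\big(y\overline{F_w(x)}\big)+\frac{|\alpha_s|}{2}\|Aw\|^{2s}.
\]
When $d\deg f\leq N$, Proposition~\ref{prop:moments} gives
\begin{equation}\label{eq:L}
L(w)=-|\alpha_s|\Re\ip{Aw}{h^*}^s+\frac{|\alpha_s|}{2}\|Aw\|^{2s}.
\end{equation}
The hidden direction enters at order $r^s$, so the loss is very flat near a random initialization.

To find a stronger signal, note that the Laplacian of $e^{-|z|^2}$ is $4(|z|^2-1)e^{-|z|^2}$, while the Laplacian of $\log|f|$ puts mass $2\pi$ on each zero of $f$. For a polynomial link, integration by parts gives
\begin{equation}\label{eq:zeros}
\EE\big[(|Z|^2-1)\log|f(Z)|\big]=\frac12\sum_{\omega:\,f(\omega)=0}e^{-|\omega|^2}\geq\frac s2 .
\end{equation}
Thus $\frac1s\log|y|$ should be correlated with $|\ip{h^*}{p}|^2$, whatever the link. Given two independent samples $(x,y)$ and $(x',y')$, we define
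\[
\ell(w)=-\frac1{2s}\log\Big|\frac{y}{y'}\Big|\cdot|\ip{w}{\Phi(x)}|^2 .
\]
The second label only serves to center the logarithm. The last factor equals $(s!)^{1/s}|F_w(x)|^{2/s}$, so $\ell$ is a loss on the output of the same student. It is homogeneous in $w$, and we normalize at the end of training instead of regularizing.

\section{Related Work}

\subsection{Single Index Learning}

For Gaussian inputs, the role of the information exponent was identified in~\cite{DH,BGJ}, and smoothing the loss reduces the sample size to about $d^{s/2}$~\cite{DNGL}. Transforming the labels before a spectral step is also an established idea. It appears in phase retrieval and generalized linear estimation~\cite{LL,MM}, including with complex Gaussian inputs, and Chen and Meka~\cite{CM} use it for polynomial links. The generative exponent~\cite{DPLB} describes what such transformations can achieve, and it is at most two for real polynomials. Gradient methods can realize these transformations by reusing data~\cite{LOSW,ADKPS} or by changing the loss~\cite{JMS}.

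Our loss $\ell$ belongs to this family. The guarantees above have constants that depend on the link. Here one explicit transformation works for all links in Assumption~\ref{ass:teacher}, with no dependence on the degree, and the features are neither Gaussian nor independent. SGD on $\ell$ is an instance of Oja's iteration~\cite{Oja}, and our analysis of it follows the moment arguments of~\cite{JJKNS,HNTW}.

\subsection{Symmetric Neural Networks}

Much of the theory of DeepSets concerns expressive power~\cite{DeepSets,ZB22}. The closest work to ours is~\cite{ZB}, from which we take the model, the loss $L$, its preconditioner and the summary statistics. We know of no later improvement of its guarantee. Waber, Piccolo, Dandi and Krzakala~\cite{WPDK} study cyclic symmetry with Gaussian inputs. For $s\geq3$, they show that SGD on a correlation loss with shared weights achieves weak recovery at $\tilde\Theta(d^{s-1})$ samples.

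\subsection{Traces of Random Unitary Matrices}

Johansson~\cite{Joh} proved that a fixed linear combination of power sums approaches a Gaussian super-exponentially fast. Johansson and Lambert~\cite{JL} obtained fast rates in total variation for $d$ slightly below $\sqrt N$, and polynomial Wasserstein rates for $d\ll N^{2/3}$. Proposition~\ref{prop:char} uses a weaker distance, and we prove it because we need a fast rate for larger $d$. Its use of Hadamard's inequality comes from~\cite{Joh}. Its dyadic step is in the spirit of the lifting arguments of Bourgain, Brezis and Mironescu~\cite{BBM}.

\section{Provably Efficient Recovery with Gradient Flow and SGD}

\subsection{Solving the Dynamics}

We begin with the preconditioned flow of~\cite{ZB},
\begin{equation}\label{eq:flow}
\dot w=-\frac1{s|\alpha_s|}(A^\dag A)^{-1}\nabla L(w).
\end{equation}
For $s=1$ it is linear, so we consider $s\geq2$. Put $\kappa=\sqrt{1-\delta}$, $b=P_Ah^*/\kappa$ and $a=1-2/s$. Decompose $u=Aw$ as $zb+u^\perp$ with $u^\perp\perp b$.

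\begin{proposition}\label{prop:dyn}
Suppose $d\deg f\leq N$, $\delta<1$ and $\|u_0\|=1$. Define $Y_t=\exp\big(s\int_0^t\|u\|^{2s-2}\big)$ and $W_t=Y_tz_t^s$. Then $\|u_t\|\leq1$, $u_t^\perp=Y_t^{-1/s}u_0^\perp$, and
\begin{equation}\label{eq:WY}
\dot W=s\kappa^sY^{-a}|W|^{1+a},\qquad \dot Y=sY^{-a}\big(|W|^{2/s}+\|u_0^\perp\|^2\big)^{s-1}.
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:flow}. It combines two familiar facts. Weight decay on a homogeneous objective amounts to a change of step size (compare~\cite{LA}), and the gradient flow of the real part of an analytic function conserves its imaginary part.

Since $\dot W$ is real and nonnegative, $W$ travels to the right along a horizontal ray. The convergence time depends on how close this ray comes to the origin. We therefore define
\[
\vartheta_0=\begin{cases}1&\cos s\theta_0\geq0,\\ |\sin s\theta_0|&\cos s\theta_0<0,\end{cases}
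\qquad
\TT_s(r)=\begin{cases}\log(2/r)&s=2,\\ r^{-2(s-1)(s-2)/s}&s\geq3,\end{cases}
\]
and the effective correlation $\bar r=r_0\vartheta_0^{1/s}$, with $\bar r=0$ if $r_0=0$.

\begin{theorem}\label{thm:flow}
Let $s\geq2$, $d\deg f\leq N$, $\epsilon\in(0,1/4]$, $\delta\leq\epsilon/2$ and $\|Aw_0\|=1$. The flow~\eqref{eq:flow} behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item If $\bar r=0$, then $w_t$ is never $\epsilon$-accurate.
\item If $\bar r>0$, then $w_t$ is $\epsilon$-accurate for all $t\geq C^s\TT_s(\bar r)+(1-\delta)^{1-s}\log\frac1\epsilon$.
\item If $\bar r>0$ and $r_0\leq1/4$, then $w_t$ is not $\epsilon$-accurate for any $t<\max\big(c^s\TT_s(\bar r),\frac12\log\frac1{2\epsilon}\big)$.
\end{enumerate}
\end{theorem}

The main theorem of~\cite{ZB} also assumes $\cos s\theta_0\geq1/2$ and $\delta=O(s^{-s}r_0^4)$. Under those assumptions, (ii) replaces $2^{s^2}r_0^{-4s}$ by $C^s\TT_s(r_0)$, and (iii) shows that this is the true rate. Without them, the flow fails only when $r_0=0$ or $\cos s\theta_0=-1$.

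\subsection{Provable Learning from Samples}

Noise that tilts the direction of $W$ by much less than $\vartheta_0$ cannot steer it into the origin. This lets us analyze the discretization left open in~\cite{ZB},
\begin{equation}\label{eq:sgdL}
w_{t+1}=w_t-\frac{\eta}{s|\alpha_s|}(A^\dag A)^{-1}\nabla L(w_t;x_t,y_t),
\end{equation}
which draws one fresh sample per step.

\begin{theorem}\label{thm:sgdL}
Fix a polynomial link $f$ with $s\geq2$, and $\epsilon,\beta,\vartheta\in(0,1/4]$. There are constants $C_1,C_2,C_3$, depending only on these, with the following property. Suppose $d\deg f\leq N$, $\delta\leq\epsilon/2$, $\|Aw_0\|=1$, $r_0\geq r_*>0$ and $\vartheta_0\geq\vartheta$. Run~\eqref{eq:sgdL} with
\[
\eta^{-1}=C_3\,(M+r_*^{-2})\,\TT_s(r_*)^{1/(s-1)}\log(2/r_*),
\]
and halt at the first $t$ with $\prod_{i<t}(1-\eta\|Aw_i\|^{2s-2})\leq r_*/C_1$. With probability at least $1-\beta$, the iteration halts within $C_2\TT_s(r_*)/\eta$ steps at an $\epsilon$-accurate weight.
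\end{theorem}

For $r_*\asymp M^{-1/2}$ this uses $\tilde O(M^{s-1})$ samples, which is the Gaussian rate of~\cite{BGJ}.

We now turn to the loss $\ell$. Only the part of the range of $A$ that approximates possible teachers is useful. Let $\RR=P_A\CC^d$, let $P$ be the projection onto $\RR$, and put $\Gamma=A^+P(A^+)^\dag$. This $M\times M$ matrix does not depend on the data, and replacing $P$ by $P_A$ gives back $(A^\dag A)^{-1}$. With a fresh pair of samples in each loss $\ell_t$, we run
\begin{equation}\label{eq:sgd}
w_{t+1}=w_t-\eta\,\Gamma\nabla\ell_t(w_t),\qquad \hat w=w_n/\|Aw_n\|.
\end{equation}
If the phase is wanted too, one more average supplies it. Fix a smooth radial function $\chi_1\geq0$, supported in $1\leq|z|\leq2$, with $\EE\chi_1(Z)=1$. From $n$ new samples, set
\begin{equation}\label{eq:rot}
S=\frac1n\sum_{i=1}^n\chi_1(\ip{\hat w}{\Phi(x_i)})\frac{y_i}{F_{\hat w}(x_i)},\qquad \tilde w=e^{i\arg(S)/s}\,\hat w .
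\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:teacher} hold with $\gamma>0$, and let $\epsilon,\beta\in(0,1/4]$ and $r_*\in(0,1]$. Take $J\geq C\log\frac{Ns\Lambda}{\epsilon\beta\gamma r_*}$ for a sufficiently large universal $C$. Suppose that:
\begin{enumerate}[label=(\roman*)]
\item Initialization: $Aw_0$ is a unit vector in $\RR$, and $r_0\geq r_*$.
\item Support: $d\leq N/J^6$.
\item Approximation: $\bar\delta\leq\gamma^2J^{-6}\min(\epsilon,r_*^2)$.
\end{enumerate}
Run~\eqref{eq:sgd} with
\[
\eta=\frac{\gamma}{J^9}\min\Big(\frac\epsilon d,\,r_*^2\Big),\qquad
n=\Big\lceil\frac{J^{10}}{\gamma^2}\max\Big(\frac d\epsilon,\,\frac1{r_*^2}\Big)\Big\rceil .
\]
With probability at least $1-\beta$, the weight $\hat w$ is $\epsilon$-aligned and, if the labels are noiseless, $\tilde w$ is $\epsilon$-aligned with $\cos s\theta\geq1-(s\Lambda)^2\epsilon$.
\end{theorem}

A random start has $r_0^{-2}=O(d)$, so noiseless alignment takes $\tilde O(d/\epsilon)$ samples. Applying the theorem with $\epsilon/(s\Lambda)^2$ gives $\epsilon$-accuracy from $\tilde O(s^2\Lambda^2d/\epsilon)$ samples. Without noise, the iteration~\eqref{eq:sgd} needs to know only $s$ and an upper bound on $\Lambda$ about the link.

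\begin{remark}
A standard argument shows that order $d$ samples are necessary, even for a known link and no noise. Draw $h^*$ uniformly from the sphere of $\CC^d$, and condition on $n<d$ inputs. The labels depend only on the projection of $h^*$ onto a fixed $n$-dimensional subspace of $\CC^d$. Given this projection, the rest of $h^*$ is uniform on a sphere in the complement. Hence every unit norm estimator $\hat u$ has $\EE|\ip{\hat u}{h^*}|^2\leq n/d+1/(d-n)$.
\end{remark}

\subsection{Initialization Guarantees}

It remains to check the hypotheses for random weights. Let $\sigma_-=\min_{k\leq d}\sqrt k|c_k|$. The next lemma follows the approximation argument of~\cite{ZB}. A matrix Chernoff bound allows a much smaller width than the $N^3$ used there.

\begin{lemma}\label{lem:approx}
Let $K\geq d$ be an integer and $M\geq8K\log(K/\beta)$. Draw the $a_m$ independently and uniformly from $S^1$. With probability at least $1-\beta$,
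\[
\bar\delta\leq\frac{2}{\sigma_-^2}\sum_{k>K}k|c_k|^2\qquad\text{and}\qquad\|A^\dag h^*\|^2\geq\frac{M\sigma_-^2}{2}.
\]
\end{lemma}

\begin{lemma}\label{lem:init}
Condition on the event of Lemma~\ref{lem:approx}, and assume $\delta<1$. Under either of the following initializations, with probability at least $1-3\beta$ we have $\vartheta_0\geq\beta$ and the stated bound on $r_0$.
\begin{enumerate}[label=(\roman*)]
\item If $Aw_0$ is uniform on the unit sphere of $\RR$ or of the range of $A$, and $D$ is the dimension of that space, then $r_0^2\geq(1-\delta)\beta/D$.
\item If $w_0=w/\|Aw\|$ for a standard complex Gaussian $w$, as in~\cite{ZB}, then $r_0^2\geq\beta^2\sigma_-^2/(2\sum_kk|c_k|^2)$.
\end{enumerate}
\end{lemma}

We can now compare rates for the activation chosen in~\cite{ZB}.

\begin{corollary}[Explicit Rates]\label{cor:rates}
Let $d=\lfloor\sqrt N\rfloor$, $q=1-1/\sqrt N$ and $\sigma(z)=(1+qz)\arctan(qz)$. Use $M=\lceil25\sqrt N\log^2N\rceil$ independent uniform frozen weights and noiseless labels. Fix $\epsilon,\beta\in(0,1/4]$. For large $N$, each of the following holds with probability at least $1-4\beta$.
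\begin{enumerate}[label=(\roman*)]
\item For fixed $s\geq2$ and $\deg f\leq\sqrt N$, the flow~\eqref{eq:flow} with Gaussian initialization is $\epsilon$-accurate after time $\tilde O(N^{(s-1)(s-2)/(2s)})$.
\item For a fixed polynomial link with $s\geq2$, the iteration~\eqref{eq:sgdL} started uniformly in the range of $A$ is $\epsilon$-accurate after $\tilde O(N^{(s-1)/2})$ samples.
\item Uniformly over links with $s\Lambda\leq N$, the iteration~\eqref{eq:sgd} started uniformly in $\RR$ is $\epsilon$-aligned after $\tilde O(\sqrt N)$ samples. Followed by~\eqref{eq:rot}, it is $\epsilon$-accurate after $\tilde O(s^2\Lambda^2\sqrt N)$ samples.
\end{enumerate}
\end{corollary}

\begin{proof}
The coefficients satisfy $q^k/k\leq|c_k|\leq2q^k/k$. Therefore
\[
\sigma_-^2\geq\frac1{16\sqrt N},\qquad\sum_kk|c_k|^2\leq2\log N,\qquad\sum_{k>K}k|c_k|^2\leq4\sqrt Ne^{-2K/\sqrt N}.
\]
Lemma~\ref{lem:approx} with $K=\lceil3\sqrt N\log N\rceil$ gives $\bar\delta\leq128N^{-5}$. In all three cases, Lemma~\ref{lem:init} gives $\vartheta_0\geq\beta$ and $r_0^{-2}=\tilde O(\sqrt N)$. Apply Theorems~\ref{thm:flow}, \ref{thm:sgdL} and~\ref{thm:main}, the last with $J=O(\log N)$.
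\end{proof}

For $s=3$, the bound of~\cite{ZB} on the time of the flow is $O(N^{21})$, and (i) gives $\tilde O(N^{1/3})$. The same calculation with $q=1-1/d$ covers larger supports in Theorem~\ref{thm:main} at width $\tilde O(d)$.

\section{Discussion}

\subsection{Extensions}

The proof of Theorem~\ref{thm:main} uses the input law only through the covariance of the first $d$ features, the bound~\eqref{eq:subg} and Proposition~\ref{prop:char}. It therefore also applies to complex Gaussian features. To treat sets of vectors, one would need a distribution under which the multisymmetric power sums have these three properties.

\subsection{Limitations}

As in~\cite{ZB}, the set elements are scalars drawn from $V$, the first layer is frozen, and the updates are preconditioned. We have not optimized the powers of $J$, and condition (ii) of Theorem~\ref{thm:main} requires a very large $N$. We claim that its sample size is nearly optimal in $d$, but not in $\epsilon$. With noise, $\gamma$ can be very small when $s$ is large. Finally, Theorem~\ref{thm:sgdL} is only an upper bound, and we do not track the dependence of its constants on $f,\epsilon,\beta$ and $\vartheta$.

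\section{Conclusion}

For the correlation loss, the information exponent sets the speed of gradient flow through the exact rate $\TT_s$, and almost every initial phase leads to recovery. For the loss $\ell$, the zeros of the link supply a quadratic signal of constant size. The same DeepSets student then finds the hidden direction from nearly linearly many samples.

\appendix

\section{Proof of Proposition~\ref{prop:moments}}

Regard polynomials in $p$ as symmetric functions. The monomials $\prod_kp_k^{m_k}$ are orthogonal for the Hall inner product, with squared norms $\prod_km_k!$, and the Schur functions form an orthonormal basis~\cite[I.4]{Mac}. So the Hall inner product of $Q_1$ and $Q_2$ is $\EE\,Q_1(G)\overline{Q_2(G)}$.

Under $V$, the Schur functions with at most $N$ rows are orthonormal, being irreducible characters of the unitary group, and the others vanish. A polynomial of weight at most $N$ involves only Schur functions of the first kind, which proves the identity.

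For an arbitrary polynomial $Q$, the same expansion gives $\EE|Q(p)|^2\leq\EE|Q(G)|^2$. Taking $Q=\ip{p}{u}^k$ proves the moment bound for finitely supported $u$, and uniform convergence extends it to summable $u$. Summing the moments gives $\EE e^{|\ip up|^2/2}\leq2$ for unit $u$, which gives the tail bound. \qed

\section{Proof of Proposition~\ref{prop:char}}

We may assume $d\leq N/64$, since otherwise the claim holds by the choice of $C$. Let $K=\lfloor N/d\rfloor$ and $S=2\Re\ip up$.

\subsection{Case $\|u\|^2\leq K/e^2$}

By Proposition~\ref{prop:moments}, the first $2K$ moments of $S$ are those of a centered Gaussian of variance $2\|u\|^2$. Taylor's theorem gives
\[
|\EE e^{iS}-e^{-\|u\|^2}|\leq\frac{2\,\EE S^{2K}}{(2K)!}=\frac{2\|u\|^{2K}}{K!}\leq2e^{-K}.
\]

\subsection{Case $\|u\|^2>K/e^2$}

Now $e^{-\|u\|^2}$ is small enough, and it suffices to bound $|\EE e^{iS}|$. Writing $x_n=e^{it_n}$, we have $S=\sum_n\psi(t_n)$, where $\psi(t)=2\Re\sum_{k\leq d}u_ke^{-ikt}/\sqrt k$. This function satisfies
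\[
\sum_k|k||\hat\psi_k|^2=2\|u\|^2,\qquad\|\psi\|_\infty\leq C\|u\|\sqrt{\log N}.
\]
Let $b_k$ be the Fourier coefficients of $e^{i\psi}$, so $\sum_k|b_k|^2=1$, and put $\mathcal E=\sum_k\min(|k|,N)|b_k|^2$. Heine's identity states that $\EE e^{iS}=\det(b_{j-k})_{j,k\leq N}$. By Hadamard's inequality and $x\leq e^{x-1}$,
\[
|\EE e^{iS}|^2\leq\exp\Big(\sum_{j,k\leq N}|b_{j-k}|^2-N\Big)=e^{-\mathcal E}.
\]
It is therefore enough to prove $\mathcal E\geq c\min(N/d,\ \|u\|/\log^{3/2}N)$.

Let $\Delta_\tau(t)=\psi(t+\tau)-\psi(t)$. Norms on the circle refer to the uniform probability measure. By Parseval's identity,
\[
\mathcal D(\tau):=\|1-\cos\Delta_\tau\|_1=\sum_k(1-\cos k\tau)|b_k|^2 .
\]
Since $1-\cos x\leq\min(2,|x|)$, we have $\mathcal D(\tau)\leq\tau\mathcal E$ for $\tau\geq2/N$. We distinguish two situations according to $B=\|\psi'\|_\infty$.

\paragraph{Large derivative: $B>N$.}
Bernstein's inequality gives $\|\psi''\|_\infty\leq dB$, so $|\psi'|\geq B/2$ on an interval of length $1/d$. On any subinterval of length $l=16/N\leq1/(4d)$, integration by parts gives
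\[
\Big|\int e^{i\psi}\,dt\Big|\leq\frac4B+\frac{4dl}{B}\leq\frac l2 .
\]
Thus, for all $t$ in an interval of length $3/(4d)$, the average of $\cos\Delta_\tau(t)$ over $\tau\in[l,2l]$ is at most $1/2$. Some $\tau\in[l,2l]$ then has $\mathcal D(\tau)\geq c/d$, and $\mathcal E\geq cN/d$.

\paragraph{Small derivative: $B\leq N$.}
Let $\tau_j=2^{j+1}/N$ for $0\leq j\leq j_*$, where $\tau_{j_*}\in[1,2)$. Since $\sum_j\min(k^2\tau_j,2/\tau_j)\leq C\min(|k|,N)$, we have
\begin{equation}\label{eq:dyadic}
\sum_j\mathcal D(\tau_j)/\tau_j\leq C\mathcal E .
\end{equation}
The function $\Omega(x)=x-\sin x$ satisfies $|\Omega(x)|\leq x^2/3\leq1-\cos x$ for $|x|\leq2$. For all real $x,x'$ it also satisfies
\begin{align}
\Omega(x+x')&=\Omega(x)+\Omega(x')+\sin x\,(1-\cos x')+\sin x'\,(1-\cos x),\label{eq:add}\\
x^2&=\sin^2x+(x+\sin x)\Omega(x)\leq2(1-\cos x)+2|x||\Omega(x)|.\label{eq:sq}
\end{align}
Put $n_j=\|\Omega(\Delta_{\tau_j})\|_1$. As $|\Delta_{\tau_0}|\leq2$, we have $n_0\leq\mathcal D(\tau_0)$. Applying~\eqref{eq:add} to $\Delta_{2\tau}(t)=\Delta_\tau(t)+\Delta_\tau(t+\tau)$ gives $n_{j+1}\leq2n_j+2\mathcal D(\tau_j)$. Dividing by $\tau_{j+1}$ and using~\eqref{eq:dyadic}, we get $n_j/\tau_j\leq C\mathcal E$ for all $j$. Then~\eqref{eq:sq} and $\|u\|\geq1$ give
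\[
\sum_j\frac{\|\Delta_{\tau_j}\|_2^2}{\tau_j}\leq C\mathcal E\big(1+(j_*+1)\|\psi\|_\infty\big)\leq C\mathcal E\|u\|\log^{3/2}N .
\]
The left side equals $\sum_k|\hat\psi_k|^2\sum_j2(1-\cos k\tau_j)/\tau_j$. For each $1\leq|k|\leq d$, some $j$ has $|k|\tau_j\in[1,2)$, so the inner sum is at least $c|k|$. The left side is thus at least $c\|u\|^2$, which gives the bound on $\mathcal E$. \qed

\section{Proofs of Proposition~\ref{prop:dyn} and Theorem~\ref{thm:flow}}\label{app:flow}

\subsection{The Reduced Dynamics}

Differentiating~\eqref{eq:L} and using $\ip{u}{h^*}=\kappa z$, we find
\begin{equation}\label{eq:udot}
\dot u=\kappa^s\bar z^{s-1}b-\|u\|^{2s-2}u .
\end{equation}
Then $\frac d{dt}\|u\|^2\leq2\|u\|^s-2\|u\|^{2s}$, so $\|u\|\leq1$ and the flow exists for all time. Let $\lambda=Y^{1/s}$ and $\zeta=\lambda z$. By~\eqref{eq:udot}, the vector $\lambda u^\perp$ is constant and $\dot\zeta=\kappa^s\lambda^{2-s}\bar\zeta^{s-1}$. Since $W=\zeta^s$, we get $\dot W=s\kappa^s\lambda^{2-s}|\zeta|^{2s-2}$. Also $\dot Y=sY\|u\|^{2s-2}=s\lambda^{2-s}\|\lambda u\|^{2s-2}$. These are the equations~\eqref{eq:WY}, which proves Proposition~\ref{prop:dyn}.

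We turn to the theorem. We have $r=\kappa|z|$, $\theta=\arg z$ and $v=\|u^\perp\|^2+\delta|z|^2$. Since $\delta\leq\epsilon/2$, a weight is $\epsilon$-accurate as soon as
\begin{equation}\label{eq:crit}
|z^s/\kappa^s-1|\leq\epsilon/8,\qquad\|u^\perp\|^2\leq\epsilon/8 .
\end{equation}

If $\bar r=0$, then $W_0$ is real and nonpositive. The set $\{z=0\}$ is invariant under the smooth equation~\eqref{eq:udot}, so $W$ cannot cross $0$. Thus $z^s\leq0$ at all times, which proves (i).

Assume now $\bar r>0$, and put $X=\Re W$ and $\rho=\|u_0^\perp\|$. Note that $|W_0|\leq1$ and $\kappa^2\geq7/8$. The ray $W_0+[0,\infty)$ lies at distance $\mu=(\bar r/\kappa)^s\leq1$ from the origin, so $|W|\geq\max(\mu,|X|)$. We use $X$ as the independent variable:
\begin{equation}\label{eq:quad}
\kappa^s\frac{dY}{dX}=\big(1+\rho^2|W|^{-2/s}\big)^{s-1},\qquad
s\kappa^{2s-2}\frac{dt}{dX}=(\kappa^sY)^a|W|^{-1-a}.
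\end{equation}
In particular, every value $X\geq X_0$ is reached in finite time. Also $\kappa^sY\geq X-1\geq X/2$ for $X\geq2$.

\subsection{Upper Bound}

\paragraph{Case $s\geq3$.}
Here $a\geq1/3$, so $\int|W|^{-1-a}dX\leq8\mu^{-a}$ over the whole ray. Writing $X_+=\max(X,0)$, we also have $\int_{X_0}^X|W|^{-2/s}\leq3(1+X_+^a)$. Use $(1+x)^{s-1}\leq1+2^s(x+x^{s-1})$ in the first equation of~\eqref{eq:quad} to obtain
\begin{equation}\label{eq:Ybound}
|\kappa^sY-X|\leq C^s(\mu^{-a}+X_+^a).
\end{equation}
Hence $(\kappa^sY)^a\leq X_+^a+C^s(\mu^{-a^2}+X_+^{a^2})$. Insert this in the second equation, split the integral at $1$, and use $\int_1^\infty X^{a^2-a-1}dX\leq3s/2$. For $X\geq1$ this gives
\begin{equation}\label{eq:tbound}
s\kappa^{2s-2}\,t(X)\leq\log X+C^s\mu^{-a(1+a)}.
\end{equation}
For $X\geq2$, the bound~\eqref{eq:Ybound} and $|\Im W|\leq1$ give
\[
\Big|\frac{z^s}{\kappa^s}-1\Big|=\frac{|W-\kappa^sY|}{\kappa^sY}\leq C^s\Big(\frac{\mu^{-a}}X+X^{-2/s}\Big),\qquad\|u^\perp\|^2\leq(X/2)^{-2/s}.
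\]
So~\eqref{eq:crit} holds whenever $X\geq C_0^{s^2}\mu^{-1}\epsilon^{-s}$, for a large universal $C_0$. Substitute this value in~\eqref{eq:tbound}. Since $\log(1/\mu)\leq C\mu^{-a(1+a)}$ and $\mu^{-a(1+a)}\leq\TT_s(\bar r)$, we obtain (ii).

\paragraph{Case $s=2$.}
Here $a=0$. For $X\geq2$, the equations~\eqref{eq:quad} give
\[
2\kappa^2t(X)=\int_{X_0}^X|W|^{-1}\leq2+\log(X/\mu^2),\qquad|W-\kappa^2Y|\leq C+\log(X/\mu^2).
\]
As above, \eqref{eq:crit} holds whenever $X\geq C_0\mu^{-1}\epsilon^{-2}$. This value is reached by time $C\log(2/\bar r)+\kappa^{-2}\log(1/\epsilon)$.

\subsection{Lower Bound}

Let $r_0\leq1/4$, so that $|z_0|\leq0.3$ and $\rho^2\geq1/2$. Suppose $w_t$ is $\epsilon$-accurate. Since $\|u\|\leq1$, we have $\epsilon\geq v_t\geq\rho^2Y_t^{-2/s}\geq e^{-2t}/2$. Thus $t\geq\frac12\log\frac1{2\epsilon}$.

Next, $|W_t|\geq r_t^s\geq(3/4)^s\geq6|W_0|$, and so $X_t\geq\frac34|W_t|\geq3|W_0|$. The ray comes closest to the origin at $X_*=\max(X_0,0)$. Since $\mu\leq|W_0|$, the trajectory has crossed $[X_*,X_*+2\mu]$ by time $t$. On this interval $|W|\leq3\mu$.

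For $s\geq3$, we have $dY/dX\geq\rho^{2s-2}|W|^{-1-a}$. Integrating over the first half of the interval shows that $Y\geq c^s\mu^{-a}$ on the second half. Integrating $dt/dX$ over the second half gives $t\geq c^s\mu^{-a^2-a}$. This is at least $c^s\TT_s(\bar r)$ after decreasing $c$.

For $s=2$, use $|W|\leq\mu+X-X_*$ for $X\geq X_*$. This gives
\[
2t\geq\log\frac{\mu+X_t-X_*}{\mu}\geq\log\frac{|W_t|}\mu\geq\log\frac{63}{128\,\bar r^2}\geq c\log\frac2{\bar r},
\]
which completes the proof of (iii). \qed

\section{Proof of Theorem~\ref{thm:sgdL}}

We split the iteration into a drift and a martingale, as in~\cite{BGJ}, and repeat the previous argument with small relative errors. We choose a small $\iota>0$ depending on $s,\epsilon,\vartheta$, and then $C_1\geq2$, $C_2$ and $C_3$, in this order. In this proof $O(\cdot)$ hides constants depending only on $s$. The constant $C$ may depend on $s,\vartheta$, and $C'$ may also depend on $\iota$. We take $C_3$ large enough that $\eta\leq\iota$, and write $\TT=\TT_s(r_*)$.

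In terms of $u_t=Aw_t=z_tb+u_t^\perp$, the update is
\[
u_{t+1}=(1-\eta\|u_t\|^{2s-2})u_t+\eta\,\mathcal G_t,\qquad
\mathcal G_t=\frac{\bar\alpha_s\,y_t}{|\alpha_s|^2\sqrt{s!}}\,\overline{\ip{u_t}{p(x_t)}}^{\,s-1}P_Ap(x_t).
\]
Let $\EE_t$ denote expectation given the past. By~\eqref{eq:L}, $\EE_t\mathcal G_t=\kappa^s\bar z_t^{s-1}b$. By H\"older's inequality and~\eqref{eq:subg}, $\EE_t|\ip{\mathcal G_t}{e}|^2\leq C_f\|u_t\|^{2s-2}$ for every unit $e$ in the range of $A$, where $C_f$ depends only on $f$.

Define $\lambda_t=\prod_{i<t}(1-\eta\|u_i\|^{2s-2})^{-1}$, $U_t=\lambda_tu_t$ and $K_t=\max_{i\leq t}\|U_i\|$. Let $\tau$ be the first $t$ at which $\lambda_t\geq C_1/r_*$, or $\|u_t\|>5$, or $t=\lceil C_2\TT/\eta\rceil$. For $t<\tau$ we have $\lambda_{t+1}/\lambda_t=1+O(\eta)\leq2$, so $\lambda_\tau\leq2C_1/r_*$.

\paragraph{First Step: the noise.}
Put $\Xi_t=\eta\lambda_{t+1}(\mathcal G_t-\EE_t\mathcal G_t)$. For $t<\tau$,
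\[
\EE_t|\ip{\Xi_t/K_t}{e}|^2\leq4C_f\eta^2\|u_t\|^{2s-4}.
\]
We have $\eta\sum_{t<\tau}\|u_t\|^{2s-2}\leq\log\lambda_\tau$ and $\eta\tau\leq2C_2\TT$. H\"older's inequality therefore gives the deterministic bound
\[
\eta^2\sum_{t<\tau}\|u_t\|^{2s-4}\leq\eta\,(2C_2\TT)^{1/(s-1)}\log(2C_1/r_*).
\]
For large $C_3$, the right side is an arbitrarily small multiple of $(M+r_*^{-2})^{-1}$. Apply Doob's inequality to the $M$-dimensional martingale $\sum_{i<\min(t,\tau)}\Xi_i/K_i$. With probability at least $1-\beta$, its norm never exceeds $\iota^2/2$, and its component along $b$ never exceeds $\iota^2r_*/2$. Since $K_t$ is nondecreasing, summation by parts shows that $E_t=\sum_{i<t}\Xi_i$ then satisfies
\begin{equation}\label{eq:noise}
\|E_t\|\leq\iota^2K_t,\qquad|\ip{E_t}{b}|\leq\iota^2r_*K_t\qquad(t\leq\tau).
\end{equation}
The rest of the proof is deterministic on this event.

\paragraph{Second Step: motion along a ray.}
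Let $\zeta_t=\lambda_tz_t$ and $\hat\zeta_t=\zeta_t-\ip{E_t}{b}$. Then
\[
U_t=\hat\zeta_tb+u_0^\perp+E_t,\qquad\hat\zeta_{t+1}-\hat\zeta_t=\eta\kappa^s\lambda_{t+1}\lambda_t^{1-s}\bar\zeta_t^{s-1}.
\]
Put $W_t=\hat\zeta_t^s$, $Y_t=\lambda_t^s$ and $S_t=|W_0|+\Re(W_t-W_0)$. Note that $r_*^s\leq S_0\leq1$. We prove by induction that, for $t<\tau$,
\begin{equation}\label{eq:step}
W_{t+1}-W_t=(1+O(\iota))\,s\eta\kappa^sY_t^{-a}|W_t|^{1+a},
\end{equation}
where the error term may be complex.

Suppose this holds before some $t\leq\tau$. Then $S_i$ is increasing and $W_i=W_0+(1+O(\iota))(S_i-S_0)$ for $i\leq t$. For $x\geq0$, the assumption $\vartheta_0\geq\vartheta$ gives
\[
|W_0+x|\geq\max(\vartheta|W_0|,\ x-|W_0|)\geq\tfrac\vartheta3(|W_0|+x).
\]
For small $\iota$ it follows that $\frac\vartheta4S_i\leq|W_i|\leq2S_i$. In particular $r_*\leq C|\hat\zeta_t|$. Also $K_t\leq(2S_t)^{1/s}+1+\iota^2K_t$, so $K_t\leq C(1+|\hat\zeta_t|)$. For small $\iota$, \eqref{eq:noise} now gives
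\begin{equation}\label{eq:rel}
|\zeta_t-\hat\zeta_t|\leq\iota|\hat\zeta_t|,\qquad\lambda_t\|u_t^\perp\|\leq2+\iota|\hat\zeta_t| .
\end{equation}
If $t<\tau$, we deduce $\hat\zeta_{t+1}-\hat\zeta_t=(1+O(\iota))\eta\kappa^s\lambda_t^{2-s}\overline{\hat\zeta_t}{}^{\,s-1}$. This increment has modulus $O(\eta)|\hat\zeta_t|$, because $|\hat\zeta_t|/\lambda_t\leq2\|u_t\|\leq10$. Taking $s$th powers proves~\eqref{eq:step} at $t$. Its constant comes only from~\eqref{eq:rel} and $\eta\leq\iota$, so the induction closes. We also get $S_{t+1}\leq2S_t$.

\paragraph{Third Step: the scale.}
For $t<\tau$ we have $Y_{t+1}-Y_t=(1+O(\iota))s\eta Y_t^{-a}\|U_t\|^{2s-2}$. Dividing by the real part of~\eqref{eq:step},
\[
\kappa^s\frac{Y_{t+1}-Y_t}{S_{t+1}-S_t}=(1+O(\iota))\Big(\frac{\|U_t\|}{|\hat\zeta_t|}\Big)^{2s-2}.
\]
By~\eqref{eq:rel}, the ratio in parentheses lies between $1-\iota$ and $1+2\iota+2/|\hat\zeta_t|$. Consider separately $|\hat\zeta_t|\geq2/\iota$ and $|\hat\zeta_t|<2/\iota$. In both cases the right side lies between $1-O(\iota)$ and $1+O(\iota)+C'S_t^{-1-a}$.

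The lower bound gives $S_t\leq2Y_t$ for $t\leq\tau$, and hence $|\hat\zeta_t|\leq2\lambda_t$. Then~\eqref{eq:rel} gives $\|u_t\|\leq4+4\iota<5$, so the second condition in the definition of $\tau$ does not occur. We also have $S_\tau\leq2(2C_1/r_*)^s$.

Put $I=3r_*^{2-s}$ if $s\geq3$, and $I=\log(8C_1^2/r_*^4)$ if $s=2$. Since $S_{t+1}\leq2S_t$,
\[
\sum_{t<\tau}S_t^{-1-a}(S_{t+1}-S_t)\leq4\int_{S_0}^{S_\tau}S^{-1-a}dS\leq4I .
\]
Summing the increments of $Y$, we obtain for $t\leq\tau$
\begin{equation}\label{eq:YS}
(1-O(\iota))(S_t-1)\leq\kappa^s(Y_t-1)\leq(1+O(\iota))S_t+C'I .
\end{equation}
We choose $C_1\geq2/\iota$ so large that $C'I+2\leq\iota(C_1/r_*)^s$ for all $r_*\leq1$.

\paragraph{Fourth Step: halting.}
By~\eqref{eq:step} and~\eqref{eq:YS},
\[
\eta\tau\leq C'\sum_{t<\tau}(S_t^a+I^a)S_t^{-1-a}(S_{t+1}-S_t)\leq C'\big(\log(S_\tau/S_0)+I^{1+a}\big).
\]
This is less than $C_2\TT$ for large $C_2$. So the third condition does not occur either, and $\tau$ is the halting step. In particular $Y_\tau\geq(C_1/r_*)^s$.

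By the choice of $C_1$, \eqref{eq:YS} gives $S_\tau=(1+O(\iota))\kappa^sY_\tau$. The same holds for $W_\tau=W_0+(1+O(\iota))(S_\tau-S_0)$. Finally, \eqref{eq:rel} gives $z_\tau^s=(1+O(\iota))\kappa^s$ and $\|u_\tau^\perp\|\leq3\iota$. For small $\iota$ this implies~\eqref{eq:crit}. \qed

\section{Proof of Theorem~\ref{thm:main}}

The lower bound on $J$ lets us assume that $J$ exceeds any given universal constant and that $n\leq e^{J/2}$. By condition (ii) and Proposition~\ref{prop:char},
\begin{equation}\label{eq:err}
\err\leq Ce^{-cJ^{3/2}}\leq e^{-8J}.
\end{equation}

\paragraph{First Step: a bounded iteration.}
Let $\phi=Pp(x)$. Since $\Phi=A^\dag p$, we have $A\Gamma\Phi=\phi$. So $u_t=Aw_t$ stays in $\RR$, which has dimension $d$, and
\[
u_{t+1}=u_t+\frac\eta s\log\Big|\frac{y_t}{y_t'}\Big|\,\ip{u_t}{\phi_t}\,\phi_t .
\]
Let $\tilde T_\xi$ be the functions of Lemma~\ref{lem:sur}. For a sample with input $x$ and noise $\xi$, write $\tilde T=\tilde T_\xi(\ip{h^*}{p(x)})$. With probability at least $1-2ne^{-J}$, we have $\frac1s\log|y_t/y_t'|=\tilde T_t-\tilde T_t'$ for all $t<n$. It therefore suffices to study, without any conditioning, the iteration
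\[
u_{t+1}=(I+\eta H_t)u_t,\qquad H_t=(\tilde T_t-\tilde T_t')\phi_t\phi_t^\dag .
\]
The $H_t$ are independent, identically distributed Hermitian operators on $\RR$.

\paragraph{Second Step: the mean.}
Let $H=\EE H_t$. Take a unit $u\in\RR$, and let $u'$ be its projection onto $\CC^d$. Write $u=P_Ah$ with $h\in\CC^d$. Then $\ip{u'}{h}=\ip uh=1$ and $(1-\bar\delta)\|h\|^2\leq1$. So $\|u'\|^2\geq1-\bar\delta$, that is, $\|u-u'\|^2\leq\bar\delta$.

We have $\EE|\ip{u'}p|^2=\|u'\|^2$ by Proposition~\ref{prop:moments}. Using~\eqref{eq:subg}, \eqref{eq:err} and Lemmas~\ref{lem:comp} and~\ref{lem:sur},
\begin{align*}
\ip{Hu}{u}&=\mathrm{Cov}\big(\tilde T,|\ip up|^2\big)
=\EE\big[\tilde T\,(|\ip{u'}p|^2-\|u'\|^2)\big]+O(J^2\bar\delta^{1/2})\\
&=\lambda|\ip{u}{h^*}|^2+O\big(J^2\bar\delta^{1/2}+e^{-J}\big),
\end{align*}
where $\lambda\geq\gamma/6$. By condition (iii), $H$ differs from $\lambda(Ph^*)(Ph^*)^\dag$ by at most $C\gamma J^{-1}\min(\sqrt\epsilon,r_*)$ in operator norm. Also, $Ph^*=P_Ah^*$ is within $\bar\delta^{1/2}$ of $h^*$.

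By Weyl's inequality, the top eigenvalue of $H$ is $\lambda_1\geq\gamma/7$, and the others have modulus at most $\gamma/42$. By the Davis--Kahan theorem, there is a unit top eigenvector $b_1$ with
\begin{equation}\label{eq:DK}
\|b_1-h^*\|\leq CJ^{-1}\min(\sqrt\epsilon,r_*).
\end{equation}
In particular $\varrho:=|\ip{u_0}{b_1}|\geq r_*/2$.

\paragraph{Third Step: the fluctuations.}
For a random vector, write $\|X\|_J=(\EE\|X\|^J)^{1/J}$. By~\eqref{eq:subg}, $\|\ip u\phi\|_{2J}\leq C\sqrt J\|u\|$ for fixed $u\in\RR$. Summing over an orthonormal basis with Minkowski's inequality gives $\|\phi\|_{2J}\leq C\sqrt{Jd}$. Since $|\tilde T|\leq CJ^2$, there is $\nu=CJ^7$ such that
\[
J\|(H_t-H)u\|_J^2\leq\nu d\|u\|^2,\qquad J\|\ip{(H_t-H)u}{b_1}\|_J^2\leq\nu\|u\|^2 .
\]
Put $\tilde u_t=(1+\eta\lambda_1)^{-t}u_t$, and define
\[
D_t=\|\tilde u_t-\ip{\tilde u_t}{b_1}b_1\|_J^2,\qquad E_t=\|\ip{\tilde u_t-u_0}{b_1}\|_J^2 .
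\]
The operator $(I+\eta H)/(1+\eta\lambda_1)$ fixes $b_1$ and has norm at most $1-\eta\gamma/10$ on its orthogonal complement. If $E_t\leq\varrho^2$, then $\|\tilde u_t\|_J^2\leq D_t+4\varrho^2$, and Lemma~\ref{lem:smooth} gives
\begin{align*}
D_{t+1}&\leq(1-\eta\gamma/10)D_t+\eta^2\nu d\,(D_t+4\varrho^2),\\
E_{t+1}&\leq E_t+\eta^2\nu\,(D_t+4\varrho^2).
\end{align*}
Our parameters satisfy $\eta\nu d\leq C\gamma\epsilon/J^2\leq\gamma/20$, $\eta\nu\leq C\gamma r_*^2/J^2$ and $J\leq\eta\gamma n\leq2J$. Also $D_0\leq1$ and $E_0=0$. So if $t\leq n$ and $E_i\leq\varrho^2$ for all $i<t$, then
\[
D_t\leq e^{-\eta\gamma t/20}+\frac{C\epsilon\varrho^2}{J^2},\qquad
E_t\leq C\eta^2\nu\Big(\frac1{\eta\gamma}+n\varrho^2\Big)\leq\frac{C\varrho^2}{J}\leq\varrho^2 .
\]
By induction, these bounds hold for all $t\leq n$.

By Markov's inequality, a random vector exceeds $e$ times its $J$-norm with probability at most $e^{-J}$. So with probability at least $1-2e^{-J}$, we have $|\ip{\tilde u_n}{b_1}|\geq\varrho/2$, and the squared tangent of the angle between $u_n$ and the line $\CC b_1$ is at most
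\[
4e^2D_n/\varrho^2\leq C\big(e^{-J/20}r_*^{-2}+\epsilon/J^2\big)\leq C\epsilon/J^2 .
\]
Together with~\eqref{eq:DK}, this gives
\begin{equation}\label{eq:final}
\|A\hat w-e^{i\theta}h^*\|^2\leq C\epsilon/J^2,\qquad\theta=\arg\ip{A\hat w}{h^*}.
\end{equation}
The left side is $2(1-r)$, and $v=1-r^2$. So $\hat w$ is $\epsilon$-aligned.

\paragraph{Fourth Step: the phase.}
Let $\xi=0$, and condition on a weight $\hat w$ satisfying~\eqref{eq:final}. Rotation preserves alignment. We may assume $(s\Lambda)^2\epsilon\leq2$, as otherwise the claim on the phase is empty.

Put $z_i=\ip{h^*}{p(x_i)}$ and $\hat z_i=\ip{\hat w}{\Phi(x_i)}$. By~\eqref{eq:subg}, with probability at least $1-2ne^{-J}$ we have $|\hat z_i-e^{i\theta}z_i|\leq C\sqrt{\epsilon/J}$ for all $i$. This is a small multiple of $1/(s\Lambda)$. With $f_1$ as in~\eqref{eq:f1}, the $i$th term of the sum in~\eqref{eq:rot} is
\[
|\alpha_s|\,\chi_1(\hat z_i)f_1(z_i)(z_i/\hat z_i)^s
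=|\alpha_s|e^{-is\theta}\Big(\chi_1(z_i)f_1(z_i)+O\big(s\Lambda\sqrt{\epsilon/J}\big)\Big).
\]
Here we used that $\chi_1$ is radial and Lipschitz. We also used that both cutoffs vanish unless $1/2\leq|z_i|\leq3$, where $|f_1|\leq C\Lambda$.

By Cauchy's estimates, $\chi_1f_1$ and its first two derivatives are bounded by $C\Lambda$. By the mean value property, $\EE\chi_1(Z)f_1(Z)=f_1(0)=1$. Apply Lemma~\ref{lem:comp} and Hoeffding's inequality. With probability at least $1-4e^{-J}$, the average of $\chi_1(z_i)f_1(z_i)$ is within $C\Lambda(\err+\sqrt{J/n})\leq\Lambda\sqrt{\epsilon/J}$ of $1$.

Thus $\arg S=-s\theta+O(s\Lambda\sqrt{\epsilon/J})$ modulo $2\pi$. The angle $\tilde\theta$ of $\tilde w$ satisfies $s\tilde\theta=s\theta+\arg S$ modulo $2\pi$, so
\[
1-\cos s\tilde\theta\leq C(s\Lambda)^2\epsilon/J\leq(s\Lambda)^2\epsilon .
\]
The failure probabilities in this proof sum to at most $Cne^{-J}\leq\beta$. \qed

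\section{Proof of Lemma~\ref{lem:approx}}

Let $X\in\CC^{K\times M}$ have entries $X_{km}=\bar a_m^k$. Its columns are independent and isotropic, with squared norm $K$. By Lemma~\ref{lem:chernoff}, $XX^\dag\succeq\frac M2I$ with probability at least $1-Ke^{-M/(8K)}\geq1-\beta$.

The first $K$ rows of $A$ form the matrix $DX$, where $D=\mathrm{diag}(\sqrt k\,\bar c_k)$. So $\|A^\dag h^*\|^2=\|X^\dag D^\dag h^*\|^2\geq M\sigma_-^2/2$. For a unit $h\in\CC^d$, take $w=X^\dag(XX^\dag)^{-1}D^{-1}h$. Then $\|w\|^2\leq2/(M\sigma_-^2)$, and $Aw$ agrees with $h$ on the first $K$ coordinates. By Cauchy--Schwarz,
\[
1-\|P_Ah\|^2\leq\|Aw-h\|^2\leq M\|w\|^2\sum_{k>K}k|c_k|^2 ,
\]
which gives the bound on $\bar\delta$. \qed

\section{Proof of Lemma~\ref{lem:init}}

In both cases $\theta_0$ is uniform, so $\mathbb P(\vartheta_0<\beta)=\arcsin(\beta)/\pi\leq\beta$.

In case (i), the space contains $b=P_Ah^*/\kappa$, and $r_0=\kappa|\ip{Aw_0}{b}|$. For a uniform unit vector in complex dimension $D$, we have $\mathbb P(|\ip{Aw_0}{b}|^2<t)=1-(1-t)^{D-1}\leq Dt$. Take $t=\beta/D$.

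In case (ii), $|\ip{Aw}{h^*}|^2$ is exponential with mean $\|A^\dag h^*\|^2$. It is therefore at least $\beta M\sigma_-^2/2$ with probability at least $1-\beta$. By Markov's inequality, $\|Aw\|^2\leq M\sum_kk|c_k|^2/\beta$ with probability at least $1-\beta$. Dividing the two bounds proves the claim. \qed

\section{Auxiliary Lemmas}

\subsection{Comparison for Smooth Test Functions}

Let $\|\cdot\|_{H^2}$ be the Sobolev norm of order two on $\CC=\mathbb R^2$.

\begin{lemma}\label{lem:comp}
Let $\psi$ be smooth and compactly supported. Let $z=\ip{h^*}{p}$, and let $u\in\CC^d$ with $\|u\|\leq1$. Then
\begin{gather*}
|\EE\psi(z)-\EE\psi(Z)|\leq C\,\err\,\|\psi\|_{H^2},\\
\Big|\EE\big[\psi(z)(|\ip up|^2-\|u\|^2)\big]-|\ip u{h^*}|^2\,\EE\big[\psi(Z)(|Z|^2-1)\big]\Big|\leq C\sqrt{\err}\,\|\psi\|_{H^2}.
\end{gather*}
\end{lemma}

\begin{proof}
Write $\psi(z)=\int_\CC\hat\psi(t)e^{2i\Re(tz)}dt$. Cauchy--Schwarz and Plancherel's theorem give $\int|\hat\psi|\leq C\|\psi\|_{H^2}$. The first claim follows from the definition of $\err$.

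For the second, put $U=\ip up$. For any $\tau>0$,
\[
|U|^2=\frac{2-\cos(2\tau\Re U)-\cos(2\tau\Im U)}{2\tau^2}+O(\tau^2|U|^4).
\]
After multiplication by $e^{2i\Re(tz)}$, the fraction is a linear combination of the functions $e^{2i\Re\ip{u'}{p}}$ with $u'\in\{th^*,\ th^*\pm\tau u,\ th^*\pm i\tau u\}$. Also $\EE|U|^4\leq2$, both for $p$ and for $G$. So replacing $p$ by $G$ changes $\EE[e^{2i\Re(tz)}|U|^2]$ by at most $C(\err/\tau^2+\tau^2)$. Optimize over $\tau$ and integrate against $\hat\psi$. It remains to note that
\[
\EE\big[|\ip uG|^2-\|u\|^2\ \big|\ \ip{h^*}{G}\big]=|\ip u{h^*}|^2\big(|\ip{h^*}{G}|^2-1\big).\qedhere
\]
\end{proof}

\subsection{Smoothing the Logarithm}

Let $c_*=\alpha_s/\sqrt{s!}$. Since $s!/(s+k)!\leq1/k!$, Cauchy--Schwarz gives
\begin{equation}\label{eq:f1}
f(z)=c_*z^sf_1(z),\qquad f_1\text{ entire},\quad f_1(0)=1,\quad|f_1(z)|\leq\Lambda e^{|z|^2/2}.
\end{equation}
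This growth bound takes the place of a bound on the degree. The next lemma is the form of~\eqref{eq:zeros} that we use.

\begin{lemma}\label{lem:sur}
Under the hypotheses of Theorem~\ref{thm:main}, there are real, smooth, compactly supported functions $\tilde T_\xi$ on $\CC$, measurable in $\xi$, such that:
\begin{enumerate}[label=(\roman*)]
\item $|\tilde T_\xi|\leq CJ^2$ and $\|\tilde T_\xi\|_{H^2}\leq e^{3J}$.
\item $\tilde T_\xi(\ip{h^*}{p(x)})=\frac1s\log|y/c_*|$ with probability at least $1-e^{-J}$.
\item $\lambda:=\EE[\tilde T_\xi(Z)(|Z|^2-1)]\geq\gamma/6$, where $Z$ is independent of $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R=\sqrt{3J}$, $\rho=e^{-J}$ and $T_\xi=\frac1s\log|(f+\xi)/c_*|$. Fix a smooth radial probability density supported in the unit disk, and let $\varphi_\rho$ be its rescaling to radius $\rho$. Fix a smooth cutoff $0\leq\chi\leq1$ that equals $1$ on $|z|\leq1$ and vanishes on $|z|\geq2$. For $|\xi|\leq\varsigma e^J$, define
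\[
\tilde T_\xi(z)=\chi(z/R)\,(T_\xi*\varphi_\rho)(z).
\]
For other values of $\xi$, which have probability at most $e^{-2J}$, put $\tilde T_\xi=0$.

(i) Fix $|\xi|\leq\varsigma e^J$. Then $|\xi/c_*|\leq\Lambda e^Js^{s/2}$. Together with~\eqref{eq:f1}, this gives $T_\xi\leq m:=CJ$ on $|z|\leq9R$. The coefficient of $z^s$ in $(f+\xi)/c_*$ is $1$. By Cauchy's estimate, some $z_0$ with $|z_0|=1$ has $T_\xi(z_0)\geq0$.

Let $\mathcal Z$ be the multiset of zeros of $f+\xi$ in the disk $|z-z_0|<4R$. Jensen's formula at radius $8R$ around $z_0$ gives $|\mathcal Z|\leq sm/\log2\leq2sm$. On the disk $|z-z_0|<4R$, the Poisson--Jensen formula gives
\[
T_\xi(z)=\mathcal H(z)-\frac1s\sum_{\omega\in\mathcal Z}\mathfrak g(z,\omega),\qquad0\leq\mathfrak g(z,\omega)\leq\log\frac{8R}{|z-\omega|}.
\]
Here $\mathfrak g$ is the Green function of the disk, and $\mathcal H$ is harmonic with $\mathcal H\leq m$ and $\mathcal H(z_0)\geq0$. Harnack's inequality for $m-\mathcal H$ gives $|\mathcal H|\leq7m$ on $|z-z_0|\leq3R$.

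The average of $\log(1/|z-\omega|)$ over any disk of radius $\rho$ is at most $J+1$. So the average of $|T_\xi|$ over any such disk centered in $|z|\leq2R$ is at most
\[
7m+2m(\log8R+J+1)\leq CJ^2 .
\]
It follows that the derivatives of $\tilde T_\xi$ of order $k\in\{0,1,2\}$ are bounded by $CJ^2\rho^{-k}$. As $\tilde T_\xi$ is supported in $|z|\leq2R$, this proves (i).

(ii) By the mean value property, $\tilde T_\xi(z)=T_\xi(z)$ whenever $|z|\leq R$ and $z$ is at distance more than $\rho$ from $\mathcal Z$. Let $z=\ip{h^*}{p(x)}$, which is independent of $\xi$. By~\eqref{eq:subg}, $\mathbb P(|z|>R)\leq2e^{-3J/2}$. Lemma~\ref{lem:comp} applied to $\chi((\cdot-\omega)/\rho)$, together with~\eqref{eq:err}, gives
\[
\mathbb P(|z-\omega|\leq\rho)\leq4\rho^2+C\,\err/\rho\leq5e^{-2J}.
\]
The total failure probability is at most $e^{-2J}+2e^{-3J/2}+10sm\,e^{-2J}\leq e^{-J}$.

(iii) Integration by parts gives $\lambda=\frac14\EE\,\Delta\tilde T_\xi(Z)$. For $|\xi|\leq\varsigma e^J$ and $|z|<R$,
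\[
\Delta\tilde T_\xi(z)=\frac{2\pi}s\sum_{\omega\in\mathcal Z}\varphi_\rho(z-\omega).
\]
Every term is nonnegative. Each zero with $|\omega|\leq1$ contributes at least $\frac1{2s}e^{-(1+\rho)^2}\geq0.18/s$ to $\frac14\EE_Z\Delta\tilde T_\xi(Z)$. The region $|z|\geq R$ has Gaussian mass $e^{-3J}$, and there $|\Delta\tilde T_\xi|\leq CJ^2e^{2J}$. Averaging over $\xi$,
\[
\lambda\geq0.18\,(\gamma-e^{-2J})-CJ^2e^{-J}\geq\gamma/6 .\qedhere
\]
\end{proof}

\subsection{Concentration Inequalities}

We quote two published results. The first is the case of column vectors in~\cite[Proposition~4.3]{HNTW}, where a more general version is credited to Ricard and Xu. The second is a form of the matrix Chernoff bound~\cite{Tropp}.

\begin{lemma}\label{lem:smooth}
Let $J\geq2$, and let $X,X'$ be random complex vectors with $\EE[X'\mid X]=0$. Then $\|X+X'\|_J^2\leq\|X\|_J^2+(J-1)\|X'\|_J^2$.
\end{lemma}

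\begin{lemma}\label{lem:chernoff}
Let $B_1,\dots,B_M$ be independent positive semidefinite $K\times K$ matrices with $\|B_m\|\leq R$ and $\sum_m\EE B_m=\mu I$. Then $\mathbb P\big(\lambda_{\min}(\sum_mB_m)\leq\mu/2\big)\leq Ke^{-\mu/(8R)}$.
\end{lemma}

\end{document}
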